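# Second Order Moment Problems with Fixed Side Information: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Popescu and Bertsimas showed that the tight bound on $E[\phi(X)]$ is computable in polynomial time when $X$ ranges over $R^m$ and the objective and moment functions are quadratics plus piecewise affine terms. They also showed NP-hardness on $R^m_+$ and with higher moments. We locate the boundary between these regimes for fixed side information. This means that a fixed number of coordinates lie in a fixed finite union of polyhedra, and that the expectations of fixed piecewise polynomial functions of them are known.

One convexity condition decides the complexity. If it holds, the bound can be computed to any number of digits in polynomial time, given strong duality and bounds on a dual optimal solution and on $E|X|^2$. If it fails, the same task is NP-hard, already for the probability of a polytope. Thus one sign constraint or one semivariance keeps the problem polynomial, while two of either, or a single fourth moment, make it NP-hard.

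Under the same regularity assumptions, we give an approximation scheme for nonnegative piecewise affine objectives and arbitrary piecewise quadratic moment functions whose cells are defined by at most $p$ inequalities. The exponent of its running time is $O(p)$, and this order is optimal under the Exponential Time Hypothesis.

## 1 Introduction.

Bounds based on a mean and a covariance matrix are easy to compute, but one usually knows more. Some variables are nonnegative, and for a few of them a kurtosis or a measure of downside risk is available. This raises three questions.

**(P1)** *Which additions to the first two moments allow the optimal Chebyshev bound to be computed efficiently?*

**(F1)** *What does it cost to impose nonnegativity on $p$ of the prices when bounding the value of an option on many assets?*

**(PF)** *Does a single criterion separate the easy problems from the hard ones?*

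**General Problem.** For a random vector $X$ with values in $\Omega\subseteq R^m$, and with $f_0=1$ and $q_0=1$, consider

$$(P)\qquad Z_P=\sup\ E[\phi(X)]\quad\text{subject to}\quad E[f_i(X)]=q_i,\quad i=0,\dots,n.$$

Popescu and Bertsimas [18, Theorem 3] solve this problem in polynomial time when $\Omega=R^m$ and

$$\phi(x)=x'Ax+b_j'x+c_j,\qquad f_i(x)=x'A_ix+b_{ij}'x+c_{ij},\qquad x\in D_j,\tag{1}$$

where the $D_j$ are explicitly listed polyhedra that partition $R^m$. The quadratic terms may not vary with $j$. Their Theorem 5 gives NP-hardness on $R^m_+$ and for higher order moments.

**Probability.** Marshall and Olkin [13] found the tight bound on $P(X\in S)$ for convex $S$, given two moments on $R^m$. Bertsimas and Popescu [3] proved NP-hardness for two moments on $R^m_+$ and for four moments on $R^m$. Dickinson and Gijben [6] proved that membership in the completely positive cone is NP-hard, so on $R^m_+$ even feasibility is difficult. In these results the number of sign constraints or higher moments grows with the dimension. Delage and Ye [5] and Wiesemann, Kuhn and Sim [23] obtain tractable models with convex supports by bounding the nonlinear moments from above instead of prescribing them.

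**Finance.** Option bounds are problems on $R^m_+$, and the efficient multivariate bounds of [2, 18] discard the sign constraints. Natarajan, Sim and Uichanco [15] study the use of semivariances. Hanasusanto et al. [8] prove NP-hardness for payoffs with exponentially many pieces. Recently, Unluturk, Padmanabhan and Natarajan [21] gave exact formulations for maxima of quadratics under lower bounds on the cross moments. These are semidefinite on $R^m$ and completely positive on $R^m_+$. To our knowledge, earlier work does not classify the problems between these extremes.

**Contributions.** All results concern instances that satisfy strong duality and come with numerical bounds (Definition 3).

1. In Section 2 we define side information and call it *cellwise convex* if every nonnegative combination of its functions and of quadratics is convex on each cell. Here "nonnegative" refers to the values of the function, not to its coefficients.

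2. In Section 3 we extend Theorem 3 of [18] to all fixed cellwise convex side information (Theorem 1). For nonnegative piecewise affine objectives we also allow arbitrary Hessians, on cells defined by at most $p$ inequalities. The resulting approximation scheme is fully polynomial for fixed $p$ (Theorem 2).

3. In Section 4 we prove that **all other fixed side information makes the problem NP-hard** (Theorem 3). This completes the dichotomy, and it reduces the hard cases of [3, 18] to two sign constraints or one fourth moment. The hardness concerns accuracy specified in binary, as it must for sign constraints, by Theorem 2. Theorem 4 shows the limits of approximation.

Several ingredients come from earlier work. The observation that growth at infinity forces convexity is from [18]. The polytope of Lemma 3 is a variant of those of Pardalos and Vavasis [16] and Matsui [14]. Theorem 2 uses the underestimator of [1] and subdivisions in the spirit of Vavasis [22] and Kern and Woeginger [11].

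## 2 Side Information. Feasibility and Duality

### 2.1 The Model.

A *polyhedron* is a nonempty set given by finitely many rational linear inequalities, strict or not. We write $x=(u,v)$ with $u\in R^r$, and $X=(U,V)$.

**Definition 1** *Side information $\mathcal I$ consists of:*

- *an integer $r\ge0$;*
- *finitely many disjoint polyhedra $C\subseteq R^r$, called cells, whose union $\Omega_0$ lies in no hyperplane;*
- *a vector $g$ of functions on $\Omega_0$ that are polynomials with rational coefficients on each cell.*

*Problem $P(\mathcal I)$ is Problem (P) with rational data of the form (1), domain $\Omega=\Omega_0\times R^{m-r}$, and the additional constraints $E[g(U)]=q^g$. The dimension, the data (1) and all moments are input, while $\mathcal I$ is fixed.*

Let $\mathcal H$ be the space of functions on $\Omega_0$ spanned by the components of $g$ and the monomials of degree at most two.

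**Definition 2** *$\mathcal I$ is cellwise convex if every $h\in\mathcal H$ with $h\ge0$ on $\Omega_0$ is convex on each cell.*

This is a first order sentence over the reals, so it is decidable [4]. The case $r=0$ is the setting of [18, Theorem 3]. Below, $c$ denotes positive constants that depend only on $\mathcal I$ and may change between occurrences.

### 2.2 Feasibility.

From the spanning functions choose a basis $\psi$ of $\mathcal H$ that begins with $1,u_1,\dots,u_r$. We identify $h\in\mathcal H$ with its coefficient vector, so that $h(u)=h'\psi(u)$.

Let $\mathcal M$ be the convex cone generated by $\psi(\Omega_0)$. It has nonempty interior, and by Carathéodory's theorem it is semialgebraic over the rationals. A vector $b$ of $\psi$-moments determines the matrix $T(b)$ of second moments of $(1,u)$.

**Lemma 1** *Suppose that $\mathcal M$ contains the ball of radius $\rho>0$ about $b$.*

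**(a)** *$T(b)\succeq c\rho I$.*

**(b)** *If $\begin{bmatrix}T(b)&B'\\B&W\end{bmatrix}\succeq0$, then some finite measure on $\Omega$ has $\int\psi=b$, $\int v\,(1,u')=B$ and $\int vv'=W$.*

**Proof:**

**(a)** Let $h$ be the square of an affine function whose coefficient vector has unit length. Since $\Omega_0$ lies in no hyperplane, $h\neq0$, and compactness gives $|h|\ge c$. As $h$ is nonnegative on $\mathcal M$, we get $h'b\ge\rho|h|\ge c\rho$.

**(b)** Take a finitely supported measure on $\Omega_0$ that represents $b$. Its mass is $b_1>0$. Put $v=BT^{-1}(1,u')'+N$, where $N$ is an independent centered Gaussian vector with covariance $(W-BT^{-1}B')/b_1$. □

### 2.3 Duality and Membership.

Counting any side constraints among the $f_i$, the dual of (P) is

$$(D)\qquad Z_D=\inf\ y'q\quad\text{subject to}\quad y'f(x)\ge\phi(x),\quad\forall x\in\Omega.$$

**Result 1 (Isii [10])** *If $q$ is interior to the cone of moment vectors of finite measures on $\Omega$, then $Z_P=Z_D$.*

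Polynomial time statements about (D) require numerical bounds, which we make explicit.

**Definition 3** *An instance is regular if it comes with an integer $R$, written in binary, such that:*

- *$Z_P=Z_D$, and (D) has an optimal solution with $\|y\|_\infty\le R$;*
- *every feasible $X$ has $E|X|^2\le R$.*

The second condition is harmless when all second moments are given. For probability bounds, the first follows from a margin of feasibility. Suppose that $\phi=\chi_S$ and that the ball of radius $\rho$ about $q$ consists of moment vectors. Every dual feasible $y$ then has $y'q\ge\rho|y|$, and the constant function $1$ is dual feasible. Therefore

$$Z_P=Z_D\ \text{is attained by some } y \text{ with }|y|\le1/\rho.\tag{2}$$

We write $\eta\in(0,1)$ for an additive accuracy, and $L$ for the length of the input plus $\log(1/\eta)$. A number is *short* if it has length polynomial in $L$.

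**Result 2 (Grötschel, Lovász and Schrijver [7, Section 4.3])** *Let $K$ be a compact convex set, given with a rational ball inside it and a rational ball containing it. Suppose that an oracle, on rational input $(z,\delta)$, correctly asserts either that $z$ is within $\delta$ of $K$ or that the $\delta$-ball about $z$ is not contained in $K$. Then the minimum of a rational linear function over $K$ can be found within $\eta$ in oracle time polynomial in the length of the data and $\log(1/\eta)$.*

## 3 Efficient Algorithms

### 3.1 Optimal Bounds.

We first show that cellwise convexity passes from $r$ variables to all $m$.

**Lemma 2** *Let $\mathcal I$ be cellwise convex. Suppose that $F(x)=x'Qx+a'g(u)$ satisfies $F(x)\ge-\Lambda(1+|x|)$ on $\Omega$ for some $\Lambda$. Then $F$ is convex on $C\times R^{m-r}$ for every cell $C$.*

**Proof:** Fixing $u$ and letting $v$ grow shows that the block $Q_{vv}$ is positive semidefinite. For $\epsilon>0$, choose a constant $\kappa$ such that $F+\epsilon|x|^2+\kappa\ge0$ on $\Omega$. Completing the square gives

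$$F+\epsilon|x|^2+\kappa=(v-Ju)'(Q_{vv}+\epsilon I)(v-Ju)+h(u)$$

for a matrix $J$ and some $h\in\mathcal H$. Setting $v=Ju$ shows that $h\ge0$ on $\Omega_0$, so $h$ is convex on $C$. Hence $F+\epsilon|x|^2$ is convex on $C\times R^{m-r}$. Now let $\epsilon\to0$. □

**Theorem 1** *Let $\mathcal I$ be fixed and cellwise convex. For regular instances of $P(\mathcal I)$, the tight bound $Z_P$ can be computed within $\eta$ in time polynomial in $L$.*

**Proof:** The dual feasible set may have empty interior, for example when a multiplier is forced to vanish. We first remove this degeneracy.

*Reduction of the multipliers.* Let $\mathcal L$ be the cone of vectors $a$ such that $a'g$ plus some quadratic is convex on every cell. It is semialgebraic over the rationals. By the Tarski–Seidenberg theorem [4], its span has a basis $a^1,\dots,a^s\in\mathcal L$ with real algebraic entries. These are fixed numbers and can be approximated to any precision in polynomial time.

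Put $\tilde g_k=(a^k)'g$. Each function $\tilde g_k+c|u|^2$ is convex on every cell. For $z=(y,\zeta,\lambda)$ define

$$G_z(x)=\sum_{i=0}^n y_if_i(x)+\sum_k\zeta_k\tilde g_k(u)+\lambda|x|^2-\phi(x),$$

$$F_z(x)=x'\Big(\sum_i y_iA_i-A+\lambda I\Big)x+\sum_k\zeta_k\tilde g_k(u).$$

The difference $G_z-F_z$ is affine on each $D_j$. Let $K$ be the set of $z$ such that:

- $\|z\|_\infty\le R'$ and $\lambda\ge0$;
- $F_z$ is convex on every $C\times R^{m-r}$;
- $G_z\ge0$ on $\Omega$.

This set is compact and convex. Assign to $z$ the cost $y'q+\sum_k\zeta_k(a^k)'q^g+\lambda R$. Taking expectations in $G_z\ge0$ shows that every point of $K$ costs at least $Z_P$.

Conversely, apply Lemma 2 to an optimal dual solution of norm at most $R$. It gives the required convexity, and restricting to $v=0$ shows that the side multipliers lie in $\mathcal L$. For a sufficiently large short $R'$, this solution is therefore a point of $K$ with $\lambda=0$. The minimum cost over $K$ is $Z_P$.

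*An interior ball.* A function that is convex on $C\times R^{m-r}$ lies above its tangent at a fixed point of that set. Consequently, whenever $F_z$ satisfies the convexity condition,

$$G_z(x)\ge-\Lambda(1+|x|)\quad\text{on }\Omega,\tag{3}$$

where $\Lambda$ has length polynomial in $L$ and in $\log(2+\|z\|_\infty)$.

Take $\zeta=(1,\dots,1)$ and $y_i=0$ for $i\geq1$. Choose a short $\lambda\ge1$ so large that $F_z-|x|^2$ satisfies the convexity condition throughout the unit ball about $z$. The tangent bound for $F_z-|x|^2$ then gives a short $y_0$ for which $G_z\ge0$ throughout that ball. After enlarging $R'$, the ball lies in $K$.

*The oracle.* Given $(z,\delta)$, put $\delta'=\min(\delta,1)/2$ and proceed as follows. To reject is to make the second assertion of Result 2.

1. Reject if $\lambda<0$ or $\|z\|_\infty>R'-\delta'$.

2. For each cell $C$, test exactly whether $F_z$ is convex on $C\times R^{m-r}$, and reject if it is not. The condition is that the second derivative in every direction $(d,e)$, with $d$ parallel to $C$, is nonnegative. Minimize over $e$ by linear algebra. The result is either $-\infty$ for some $d$, or a rational quadratic form in $d$ plus the second derivative of $\sum_k\zeta_k\tilde g_k$. Nonnegativity for all $u\in C$ and all $d$ is a fixed semialgebraic condition on that form and on $\zeta$. It is decided by evaluating finitely many fixed integer polynomials.

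3. Use (3) to choose $B$, of polynomial length, such that $G_z+\delta'(1+|x|^2)\ge0$ at all points of $\Omega$ outside $[-B,B]^m$. For each nonempty set $E=D_j\cap(C\times R^{m-r})$, minimize the polynomial that represents $G_z$ on $E$ over $\overline E\cap[-B,B]^m$, within $\delta'/3$. This is convex minimization over a rational polytope. It takes polynomial time by Result 2, applied to the truncated epigraph over the affine hull of the polytope.

4. Reject if some computed value is below $-\delta'/2$, and otherwise accept.

A rejection in step 4 is correct, because a polynomial that is negative somewhere on $\overline E$ is negative somewhere on $E$. On acceptance, increasing both $y_0$ and $\lambda$ by $\delta'$ gives a point of $K$ within $\delta$ of $z$.

Result 2, with the cost vector rounded to sufficient precision, completes the proof. □

### 3.2 Approximate Bounds.

The next theorem does not need cellwise convexity, and its cells are part of the input.

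**Theorem 2** *Let $\Omega\subseteq R^m$ be a disjoint union of listed polyhedra $C_k$, each given by at most $p\ge1$ inequalities. Let each $f_i$ be an arbitrary rational quadratic on each $C_k$. Let $\phi\ge0$ be affine, with rational coefficients, on each member of a listed partition of $\Omega$ into polyhedra $D_j$. For regular instances and rational $\epsilon\in(0,1)$, one can compute $\tilde Z$ with*

$$Z_P\le\tilde Z\le(1+\epsilon)Z_P+\eta$$

*in time $(L/\epsilon)^{O(p)}$. The number of inequalities defining the $D_j$ is unrestricted.*

**Proof:** We may assume that $1/\epsilon$ is an integer. Put $\eta'=\eta/(6(1+R))$ and $\theta=\epsilon/p$. Choose a short $B$ such that $\phi(x)\le\eta'|x|^2$ at all points of $\Omega$ outside $[-B,B]^m$.

*A dual solution with slack.* Let $y^*$ be dual optimal with $\|y^*\|_\infty\le R$, and set $G^*=(y^*)'f+\eta'(1+|x|^2)$. Write $\overline{C_k}=\{x:s_i(x)\ge0\ \forall i\}$. The quadratic that represents $(y^*)'f$ on $C_k$ is nonnegative on this set.

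By Hoffman's bound [20], every point with all $s_i\ge-\delta$ lies within $H\delta$ of $\overline{C_k}$, for a short $H$. Hence we can compute a short $\delta>0$, without knowing $y^*$, such that the quadratic $G_k^*$ representing $G^*$ on $C_k$ satisfies

$$G_k^*(x)\ge0\quad\text{whenever }\sigma_i(x):=s_i(x)+\delta\ge0\text{ for all }i.\tag{4}$$

*Boxes.* Cover $C_k\cap[-B,B]^m$ by sets of the form

$$\mathcal B=\{x:\ a_i\le\sigma_i(x)\le(1+\theta)a_i\ \ \forall i\},\qquad a_i\in\{\delta,\delta(1+\theta),\delta(1+\theta)^2,\dots\}.$$

Keep only the boxes that meet $C_k\cap[-B,B]^m$. There are $(L/\epsilon)^{O(p)}$ of them. Define

$$\omega_{\mathcal B}(x)=\sum_i\Big(\frac{\sigma_i(x)}{a_i}-1\Big)\Big(\frac{\sigma_i(x)}{a_i}-1-\theta\Big).$$

This quadratic is convex, and $-\epsilon^2/4\le\omega_{\mathcal B}\le0$ on $\mathcal B$.

The key point is that the negative curvature of $G_k^*$ is controlled by its *smallest* value $t^*=\inf_{\mathcal B}G_k^*\ge0$. Let $Q$ be the matrix of its quadratic part, and let $\dot\sigma_i$ be the linear part of $\sigma_i$. If $x\in\mathcal B$ and $|\dot\sigma_i(d)|\le a_i$ for all $i$, then (4) gives

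$$0\le G_k^*(x+d)+G_k^*(x-d)=2G_k^*(x)+2d'Qd.$$

Take the infimum over $x$ and rescale $d$. This yields $d'Qd\ge-t^*\sum_i(\dot\sigma_i(d)/a_i)^2$ for every $d$. Therefore

$$G_k^*+t^*\omega_{\mathcal B}\ \text{ is convex on }R^m,\qquad G_k^*+t^*\omega_{\mathcal B}\ge(1-\epsilon^2/4)\,G_k^*\ \text{ on }\mathcal B.\tag{5}$$

*The convex program.* The variables are $y$, $\lambda\ge0$, and one $t_{\mathcal B}\ge0$ for each box, all bounded in absolute value by a sufficiently large short number. Let $G_k$ be the quadratic that represents $y'f+\lambda|x|^2$ on $C_k$. Minimize $y'q+\lambda R$ subject to:

1. $G_k\ge0$ on $\overline{C_k}$, for every $k$;
2. $G_k+t_{\mathcal B}\omega_{\mathcal B}$ is convex, for every box $\mathcal B$ of $C_k$;
3. $G_k+t_{\mathcal B}\omega_{\mathcal B}$ is at least the affine piece of $\phi$ for $D_j$ on $\overline{D_j\cap C_k}\cap\mathcal B$, for all $j$, $k$ and $\mathcal B$.

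The feasible set is compact and convex. It contains a unit ball centered at a point with all $t_{\mathcal B}=1$, with $\lambda$ and $y_0$ large, and with the other $y_i$ equal to zero.

Membership can be decided exactly. Constraint 2 is a semidefiniteness test. Once it holds, constraint 3 is a convex quadratic program, which is solvable in polynomial time [12]. For constraint 1, choose coordinates in which $C_k$ restricts at most $p$ of them, and minimize over the others by linear algebra and linear programming. This either reveals unboundedness or leaves a quadratic inequality in at most $p$ variables, decidable in time $p^{O(p)}$ times a polynomial [19]. Thus Result 2 computes the optimal value $Z'$ within $\eta/4$ in the stated time.

*The guarantee.* Every feasible point satisfies $y'f+(\lambda+\eta')|x|^2\ge\phi$ on $\Omega$. Inside the cube this follows from constraint 3, and outside it from constraint 1. Hence $Z_P\le Z'+\eta'R$.

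By (5) and the inequality $(1+\epsilon)(1-\epsilon^2/4)\ge1$, the function $(1+\epsilon)G^*$ with $t_{\mathcal B}=(1+\epsilon)t^*$ is feasible. Hence $Z'\le(1+\epsilon)Z_P+2\eta'(1+R)$. Adding $\eta'R+\eta/4$ to the computed value gives the required $\tilde Z$. □

**Applications in finance.** Calls on a basket, calls on the best or worst of several baskets, and digital options on a polyhedron all have objectives of the kind allowed in Theorem 2. For regular mean and covariance data, nonnegativity of any $p$ chosen prices can therefore be enforced, up to the errors $\epsilon$ and $\eta$, in time $(L/\epsilon)^{O(p)}$. Semivariances and quoted call prices for those $p$ assets can be included, since the resulting cells need at most $2p$ inequalities. Together with Theorem 4(a) below, this answers **(F1)**.

## 4 The Complexity of Optimal Bounds

### 4.1 A Polytope That Hides a Square.

For $\nu\ge2$, let $N=\nu(\nu+1)/2$. Give $R^N$ the coordinates $\xi_{ij}=\xi_{ji}$, and write $\xi_i=\xi_{ii}$. Let $P_\nu$ be the polytope defined by

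$$0\le\xi_{ij}\le\min(\xi_i,\xi_j),\qquad\xi_i+\xi_j-\xi_{ij}\le1,\qquad i\ne j.$$

Its $0/1$ points satisfy $\xi_{ij}=\xi_i\xi_j$. Their convex hull is the correlation polytope $\mathrm{COR}_\nu$.

**Result 3 (Pitowsky [17])** *Deciding whether a given rational vector belongs to $\mathrm{COR}_\nu$ is NP-complete.*

Define the linear functions

$$\tau(\xi)=\sum_i4^{-i}\xi_i,\qquad w(\xi)=\sum_{i,j}4^{-i-j}\xi_{ij}.$$

On $P_\nu$ we have $0\le w\le\tau\le1$, and $w=\tau^2$ at the $0/1$ points.

**Lemma 3** *On $P_\nu$, $\ w-\tau^2\ge\frac13\sum_i16^{-i}\xi_i(1-\xi_i)$.*

**Proof:** The inequalities defining $P_\nu$ say that $\xi_i,\xi_j,\xi_{ij}$ are the moments of two Bernoulli variables. Their covariance equals $\xi_i(1-\xi_i)$ times a difference of two conditional probabilities. Thus $|\xi_{ij}-\xi_i\xi_j|\le\xi_i(1-\xi_i)$, and

$$w-\tau^2\ge\sum_i4^{-i}\xi_i(1-\xi_i)\Big(4^{-i}-2\sum_{j>i}4^{-j}\Big).$$

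The last factor is at least $4^{-i}/3$. □

### 4.2 The Hard Side of the Dichotomy.

**Theorem 3** *Let $\mathcal I$ be fixed and not cellwise convex. Given a regular instance of $P(\mathcal I)$ and positive rationals $\alpha,\eta$ in binary, it is NP-hard to distinguish $Z_P\ge\alpha$ from $Z_P\le\alpha-\eta$. This holds even when $\phi=\chi_S$ for a polytope $S$, and the only data are the mean, the covariance matrix and the side moments.*

**Proof:** We reduce from Result 3. The idea is to choose moments that force $\tau$ to have the largest possible variance on $S$, which by Lemma 3 forces $\xi$ to be a $0/1$ point. We use finite measures and normalize at the end.

*Fixed data.* Some nonnegative $h_0\in\mathcal H$ is not convex on a cell $C$. Hence there are rational $u^0,d$ such that $u^0+td\in C$ for $t\in[0,1]$ and

$$\psi(u^0+td)=\psi^0+t\psi^1+t^2\psi^2+O(t^3),\qquad h_0'\psi^2<0.\tag{6}$$

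The vectors $\psi^0,\psi^1,\psi^2$ are rational, and the remainder is at most $ct^3$ on $[0,1]$.

Fix a rational interior point $b^0$ of $\mathcal M$, and let

$$t^*=\sup\{t:\ b^0+t\psi^2\in\mathcal M\}.$$

This number is positive. It is finite by (6), and algebraic because $\mathcal M$ is semialgebraic over the rationals.

A supporting hyperplane at $b^0+t^*\psi^2$ gives a nonzero $h\in\mathcal H$ with $h\ge0$ on $\Omega_0$ and $h'(b^0+t^*\psi^2)=0$. Since $h'b^0>0$, we may scale $h$ so that $h'\psi^2=-1$. For $0\le t<t^*$, the point $b=b^0+t\psi^2$ then satisfies

$$h'b=t^*-t,\qquad\mathcal M\text{ contains the ball of radius }c(t^*-t)\text{ about }b.\tag{7}$$

The second statement follows by convexity from a ball about $b^0$.

*A separating function.* Let $\bar\xi$ be the input. We may assume $\bar\xi\in P_\nu$, since otherwise the answer is no. The facets of $\mathrm{COR}_\nu$ have integer coefficients of polynomial length [20]. We can therefore compute $\gamma_0\in(0,1)$, of polynomial length, such that $\bar\xi$ either belongs to $\mathrm{COR}_\nu$ or has $\ell_\infty$ distance at least $\gamma_0$ from it.

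In the second case there is an affine function $a$ whose maximum on $\mathrm{COR}_\nu$ is zero, whose gradient has $\ell_1$ norm one, and for which $a(\bar\xi)\ge\gamma_0$. Given $\xi\in P_\nu$, round each $\xi_i$ to the nearest integer. The resulting $0/1$ point is within $\sum_i\min(\xi_i,1-\xi_i)$ of $\xi$ in the $\ell_\infty$ norm. Lemma 3 gives

$$a(\xi)\le2\sum_i\xi_i(1-\xi_i)\le6\cdot16^\nu\,(w-\tau^2)(\xi).$$

Put $\gamma=\gamma_0/(6\cdot16^\nu)$. In the second case, the affine function $\ell=w-a/(6\cdot16^\nu)$ thus satisfies

$$\tau^2\le\ell\ \text{ on }P_\nu,\qquad\ell(\bar\xi)\le w(\bar\xi)-\gamma.\tag{8}$$

*The instance.* Let $\delta$ be a sufficiently small constant multiple of $\gamma$. Choose a rational $t$ such that $t^*-t$ lies between $c_1\delta^3$ and $2c_1\delta^3$, for a sufficiently large constant $c_1$, and put $b=b^0+t\psi^2$. This takes polynomial time, because $t^*$ is a fixed algebraic number. The constant $c_1$ is chosen first, and the ratio $\delta/\gamma$ afterwards.

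The free coordinates are $v=(v_0,\xi)\in R^{1+N}$, and

$$S=\{(u,v_0,\xi):\ v_0=1,\ \ \xi\in P_\nu,\ \ u=u^0+\delta\tau(\xi)d\}.$$

Write $\bar\tau=\tau(\bar\xi)$, $\bar w=w(\bar\xi)$, $\bar v=(1,\bar\xi)$, $\bar u=u^0+\delta\bar\tau d$, and $\bar\psi=\psi^0+\delta\bar\tau\psi^1+\delta^2\bar w\psi^2$. We prescribe

$$\int\psi\,d\mu=b+\bar\psi,\qquad\int v\,(1,u')\,d\mu=\bar v\,(1,\bar u'),\qquad\int vv'\,d\mu=\bar v\bar v'+\begin{bmatrix}\eta_0&0\\0&MI\end{bmatrix}.\tag{9}$$

Here $M=c_2N/\delta^3$ for a sufficiently large constant $c_2$, and $\eta_0\in(0,1)$ is specified below. The total mass is the constant $m_0=b^0_1+1$.

*Feasibility.* Consider a probability measure $\mu_1$ under which

$$v_0=1,\qquad\xi\in[0,1]^N,\qquad u=u^0+\delta Yd,\qquad Y\in[0,1],$$

and for which $E\xi=\bar\xi$, $EY=\bar\tau$ and $EY^2=\bar w$. Such a measure always exists: take $\xi=\bar\xi$ and use $\bar\tau^2\le\bar w\le\bar\tau$. If $\bar\xi\in\mathrm{COR}_\nu$, we can instead take $\xi$ supported on $0/1$ points and $Y=\tau(\xi)$. Then $\mu_1$ is supported on $S$.

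Subtract the moments of $\mu_1$ from (9). By (6), the remaining $\psi$-moments are within $c\delta^3$ of $b$. By (7) and the choice of $c_1$, the cone $\mathcal M$ contains a ball of radius $\delta^3$ about them. Lemma 1(a) then gives $T\succeq c\delta^3I$.

The other remaining moments are as follows:

- the row of $v_0$ is zero, except for the diagonal entry $\eta_0$;
- the cross moments of $\xi$ with $(1,u)$ have norm at most $c\sqrt N$;
- the block of $\xi$ is $MI-\mathrm{Cov}_{\mu_1}(\xi)\succeq(M-N)I$.

By the choice of $M$, the whole second moment matrix has least eigenvalue at least $\min(\eta_0,c\delta^3)$. Lemma 1(b) realizes these remaining moments, and also all their perturbations within a radius of polynomial length.

Adding $\mu_1$ back shows that (9) is always feasible with such a margin. By (2), the normalized instance is regular, with an $R$ that we can compute. Moreover, if $\bar\xi\in\mathrm{COR}_\nu$, then some feasible $\mu$ has $\mu(S)\ge1$.

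*The gap.* Now suppose that $\bar\xi\notin\mathrm{COR}_\nu$. Let $\mu$ satisfy (9), and put $\kappa=1-\mu(S)$. Since $v_0=1$ on $S$,

$$\int_{S^c}v_0^2\,d\mu=\eta_0+\kappa,$$

and in particular $\mu(S)\le2$. Define the affine function

$$H(\xi)=h'\psi^0+\delta\tau(\xi)\,h'\psi^1-\delta^2\ell(\xi).$$

By (6) and (8), we have $h(u)\ge H(\xi)-c\delta^3$ on $S$. By (8) and (9),

$$\int v_0H\,d\mu=H(\bar\xi)\ge h'\bar\psi+\delta^2\gamma.$$

Also $H^2\le c(1+|\xi|^2)$, so $\int H^2d\mu\le\Theta:=c_3NM$ for a constant $c_3$. Note that $\Theta$ does not depend on $\eta_0$.

Using $h\ge0$ and the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}
h'b+h'\bar\psi=\int h\,d\mu&\ge\int v_0H\,d\mu-\int_{S^c}v_0H\,d\mu-c\delta^3\\
&\ge h'\bar\psi+\delta^2\gamma-\sqrt{(\eta_0+\kappa)\Theta}-c\delta^3.
\end{aligned}$$

Since $h'b\le2c_1\delta^3$ and $\delta/\gamma$ is small, it follows that $\sqrt{(\eta_0+\kappa)\Theta}\ge\delta^2\gamma/2$. Choose $\eta_0=\delta^4\gamma^2/(8\Theta)$. Then $\kappa\ge\eta_0$.

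Dividing all moments by $m_0$ proves the theorem, with $\alpha=1/m_0$ and $\eta=\eta_0/m_0$. □

Theorems 1 and 3 answer **(PF)**: unless $P=NP$, the regular instances of $P(\mathcal I)$ are solvable in time polynomial in $L$ exactly when $\mathcal I$ is cellwise convex.

**Applications in probability.** The criterion is easy to apply. Write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$.

**Corollary 1 (Chebyshev bounds with side information)** *Consider computing $\sup P(X\in S)$ within $\eta$, for a polyhedron $S$ and regular data that include the mean and the covariance matrix. Variables are unrestricted unless stated otherwise.*

**(a)** *The problem is solvable in time polynomial in $L$ if any one of the following is added:*

- *the constraint $X_1\ge0$;*
- *one partial moment $E[(X_1^+)^k]$, for a fixed integer $k\ge2$;*
- *all third order moments of $X$.*

**(b)** *It is NP-hard if any one of the following is added:*

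- *the constraints $X_1,X_2\ge0$;*
- *the constraint $0\le X_1\le1$;*
- *the moment $E[X_1^4]$;*
- *the constraint $X_1\ge0$ together with $E[X_1^3]$;*
- *the two semivariances $E[(X_1^+)^2]$ and $E[(X_2^+)^2]$.*

**Proof:**

**(a)** A quadratic that is nonnegative on a half-line is convex. This settles the sign constraint and the case $k=2$. For $k\ge3$, suppose that $a_1u^2+a_2(u^+)^k$ plus an affine function is nonnegative. Letting $u\to-\infty$ gives $a_1\ge0$, and letting $u\to\infty$ gives $a_2\ge0$. Theorem 1 applies.

A cubic polynomial that majorizes $\chi_S$ on $R^m$ has no cubic terms. Third moments therefore leave the dual unchanged, and Theorem 1 applies with $r=0$.

**(b)** Apply Theorem 3. The nonnegative functions that violate Definition 2 are, respectively,

$$u_1u_2,\qquad u(1-u),\qquad(u^2-1)^2,\qquad u(u-1)^2,$$

and

$$2u_1u_2+\sum_{i=1}^2\Big(\tfrac12(u_i^+)^2+2(u_i^-)^2\Big).$$

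The last function is a perfect square on each quadrant where the signs differ. It is clearly nonnegative on the other two quadrants, and it is not convex on the positive one. □

This answers **(P1)** for these standard kinds of information. The third moment case also shows that, for regular instances with polyhedral $S$, Theorem 5(b) of [18] should be read with order at least four, as in the later paper [3].

### 4.3 Limits of Approximation.

The Exponential Time Hypothesis (ETH) [9] asserts that, for some $c_0>0$, no algorithm decides 3SAT on $n$ variables in time $O(2^{c_0n})$.

**Theorem 4** *The following statements hold for regular instances with $\phi=\chi_S$, where $S$ is a polytope.*

**(a)** *Assume ETH. There is an absolute constant $c_*>0$ such that, for every fixed $p\ge2$, no algorithm achieves the guarantee of Theorem 2 in time $O((L/\epsilon)^{c_*p})$. This holds for mean and covariance data on $R^p_+\times R^{m-p}$.*

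**(b)** *Let $\Omega_0=R^2$ and $g(u)=(u_2-u_1^2)^2$. There is $\alpha>0$ such that, for every fixed $\alpha'\in(0,\alpha)$, it is NP-hard to distinguish $Z_P\ge\alpha$ from $Z_P\le\alpha'$. Hence Theorem 2 does not extend to quartic moment functions unless $P=NP$.*

**Proof:** Split the variables of a 3SAT formula into $k$ groups of size $\nu$, padding if necessary. Let $P$ consist of the points $(\xi^1,\dots,\xi^k)\in(P_\nu)^k$ at which the literals of each clause sum to at least one. Write $\tau_j=\tau(\xi^j)$ and $w_j=w(\xi^j)$.

If the formula is satisfiable, $P$ has a point with $w_j=\tau_j^2$ for all $j$. If it is not, every point of $P$ has a variable in $[1/3,2/3]$, since otherwise rounding would satisfy the formula. In that case Lemma 3 gives

$$\sum_j(w_j-\tau_j^2)\ge\Delta:=\tfrac2{27}\,16^{-\nu}\quad\text{on }P.\tag{10}$$

**(a)** Take $k=\lfloor p/2\rfloor$ and $\delta=\Delta/(2k)$. Define $S$ by appending to $P$ the coordinates

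$$u_j=1+\delta\tau_j+\delta^2w_j,\qquad\hat u_j=1-\delta\tau_j.$$

The sign constraints are placed on these coordinates, and on one other if $p$ is odd. On $S$,

$$u_j\hat u_j=1+\delta^2(w_j-\tau_j^2)-\delta^3w_j\tau_j.$$

In the satisfiable case, some $x^*\in S$ has all $u_j\hat u_j\le1$. In the unsatisfiable case, (10) gives $\sum_ju_j\hat u_j\ge k(1+\delta^3)$ on $S$.

Let $\mathcal N$ be the set of nonnegative integer vectors in $R^m$ with coordinate sum at most two. Quadratic interpolation on $\mathcal N$ is unique. With $x_0=2-\sum_ix_i$, its Lagrange polynomials are $x_ix_l$ for $i\ne l$, and $x_i(x_i-1)/2$. They are bounded in absolute value by $4m^2$ on $S\subseteq[0,2]^m$.

Put $\pi=1/(8m^2|\mathcal N|)$. Give probability $\pi$ to each of the $k$ nodes whose Lagrange polynomial is some $u_j\hat u_j$. Share the remaining probability equally among the other nodes, so that each receives at least $1/(2|\mathcal N|)$. The data are the first two moments of this distribution. All weights are at least $\pi$, so the moments have an inverse polynomial margin and (2) gives regularity.

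In the satisfiable case, place mass $\pi$ at $x^*$ and reduce the weight of each node by $\pi$ times its Lagrange polynomial at $x^*$. The weights stay nonnegative and the moments are unchanged. Hence $Z_P\ge\pi$. In the unsatisfiable case, Markov's inequality for $\sum_ju_j\hat u_j$, whose mean is $k\pi$, gives $Z_P\le\pi/(1+\delta^3)$.

The choice $\epsilon=\delta^3/4$ and $\eta=\pi\delta^3/4$ distinguishes the two cases. For a formula with $n$ variables and fixed $p$, the length $L$ is polynomial in $n$ and $1/\epsilon=O(2^{12n/k})$. Since $p\le3k$, the assumed algorithm would decide 3SAT in time $2^{36c_*n}$ times a polynomial. This contradicts ETH when $c_*<c_0/36$.

**(b)** Take $k=1$ and

$$S=\{(u,\xi):\ \xi\in P,\ u=(\tau(\xi),w(\xi))\}.$$

Either $S$ contains a point $x^*$ with $g=0$, or $g\ge\Delta^2$ on $S$ by (10).

Let $b^1=\sum_{t=0}^4\psi(t,t^2)$. Each component of $\psi(t,t^2)$ is a polynomial in $t$ of degree at most four. Lagrange interpolation therefore gives a constant $\pi>0$ such that $b^1-\pi\psi(t,t^2)\in\mathcal M$ for all $t\in[0,1]$.

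Fix a rational interior point $b^0$ of $\mathcal M$. Put $\beta=2^{-\nu}\Delta^2$ and $M=cN/\beta$, with $c$ sufficiently large, and prescribe

$$\int\psi\,d\mu=b^1+\beta b^0,\qquad\int\xi\,(1,u')\,d\mu=0,\qquad\int\xi\xi'\,d\mu=MI.$$

By Lemma 1 these moments are feasible with margin at least $c\beta$, so (2) gives regularity. In the satisfiable case, Lemma 1 still applies after an atom of mass $\pi$ at $x^*$ is subtracted. Thus some feasible $\mu$ has $\mu(S)\ge\pi$. In the unsatisfiable case, $\int g\,d\mu\le c\beta$ gives $\mu(S)\le c\,2^{-\nu}$. The total mass lies between two positive constants, so normalizing proves the claim. □

## 5 Conclusions

For fixed piecewise polynomial side information on polyhedral cells, cellwise convexity is the exact condition, assuming $P\ne NP$, under which regular second order moment problems can be solved to high accuracy in polynomial time. The boundary lies very close to the unrestricted problem: a second sign constraint or a single fourth moment crosses it.

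For nonnegative piecewise affine payoffs and piecewise quadratic information with $p$ inequalities per cell, approximation remains polynomial for fixed $p$. Under ETH, the exponent must grow linearly with $p$. Some quartic side information rules out any constant factor approximation unless $P=NP$. We have not classified which side information of higher degree admits an approximation scheme.
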